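# The critical decay rate for almost-supermartingales with unbounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Robbins–Siegmund theorem has been extended to autoregressive processes, whose conditional mean is bounded by a linear combination of a fixed number of past values. In this paper, we ask how far this extension can go when the memory is unbounded. We consider non-negative processes and deterministic non-negative coefficients for which the theorem holds, with limit zero, for all deterministic sequences. We show that almost sure convergence can still fail, even if the memory grows arbitrarily slowly. It is restored if, for some $\varepsilon>0$, every impulse response is $O(\exp(-\varepsilon\sqrt{\log t}))$. This rate is exact. For every non-increasing rate that is not of this order for any $\varepsilon>0$, we construct an example that converges to zero in mean square and fails to converge with probability one. We also give an application to vector processes of growing dimension with conditionally independent components.

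## I. INTRODUCTION

Convergence proofs for stochastic iterative algorithms often reduce to a recursive inequality for a non-negative error. A widely used tool for such inequalities is due to Robbins and Siegmund [1]. Let $\{\mathcal F_t\}_{t\ge0}$ be a filtration and write $E_t$ for $E[\,\cdot\mid\mathcal F_t]$.

**Theorem 1 (Robbins–Siegmund)** *Let $X_t,\beta_t,Y_t,Z_t$ be adapted and $\mathbb R_+$-valued, with*
$$E_t[X_{t+1}]\le(1+\beta_t)X_t+Y_t-Z_t .$$
*Almost surely on $\{\sum_t(\beta_t+Y_t)<\infty\}$, the process $X_t$ has a finite limit and $\sum_tZ_t<\infty$.*

See [2] for a survey, and [3], [4] for quantitative versions and versions with non-summable errors.

Delays lead to inequalities that involve several past values. MacQueen [5] studied equalities of this kind with constant coefficients. Mahajan, Niculescu and Vidyasagar [6] extended Theorem 1 to vectors, assuming that an infinite product of matrices converges. They applied this to *autoregressive almost supermartingales* of fixed order.

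Their approach suggests a general principle: if the deterministic recursion is well behaved, then so is the random one. We test this principle on the inequality
$$E_{t-1}[X_t]\le\sum_{s=0}^{t-1}a_{t,s}X_s+Y_{t-1}-Z_{t-1},\qquad t\ge1,\tag{1}$$
where the $a_{t,s}\ge0$ are deterministic. A *solution* is a triple of adapted $\mathbb R_+$-valued processes satisfying (1). We write $\Omega_0=\{\sum_tY_t<\infty\}$.

Suppose that every deterministic solution with $\sum_tY_t<\infty$ has $X_t\to0$ and $\sum_tZ_t<\infty$. For bounded memory, the same then holds for random solutions, almost surely on $\Omega_0$. For unbounded memory we show that it need not. Among non-increasing rates $r_t\in(0,1]$, the further assumption that all impulse responses are $O(r_t)$ guarantees almost sure convergence on $\Omega_0$ if and only if
$$\liminf_{t\to\infty}\frac{\log(1/r_t)}{\sqrt{\log t}}>0 .\tag{2}$$
The critical rate is slower than every power of $t$, whereas a first-moment argument needs summable impulse responses. No variance bound is assumed.

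We are not aware of an earlier result of this type. The work on stochastic Volterra equations in [7] concerns convolution kernels with additive noise. The sharp threshold in [8] concerns deterministic averaging recursions.

Our counterexample adapts the ordering of a binary tree that underlies the divergent rearrangements of Haar series of Ul'yanov and Olevskii (see [9], and [10] for the related $\log n$ Weyl multiplier). Those constructions use signed terms, while ours must reuse a bounded amount of non-negative mass. The convergence proof borrows coalescing paths from voter model duality [11] and Poisson clouds of paths from random interlacements [12]. Its main new step is Lemma 2.

We review some standard facts in Sec. II, prove the two main theorems in Sec. III, and give applications in Sec. IV.

## II. REVIEW OF IMPULSE RESPONSES AND SUPERHARMONIC FUNCTIONS

The *impulse responses* of (1) are defined by $G_{s,s}=1$ and
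$$G_{t,s}=\sum_{s\le r<t}a_{t,r}G_{r,s},\qquad t>s.$$
Suppose that
$$\sum_{t>s}a_{t,s}\le1\quad\text{for all }s.\tag{3}$$
Consider the Markov chain on the *sites* $\{0,1,\dots\}$ that jumps from $s$ to $t$ with probability $a_{t,s}$, and to an absorbing state $\infty$ with the remaining probability. All functions are taken to vanish at $\infty$. The *path* $\gamma_s$ is the set of sites visited from $s$, including $s$. Then $G_{t,s}=P(t\in\gamma_s)\le1$.

A function $h\ge0$ is *superharmonic* if $\sum_ta_{t,s}h(t)\le h(s)$ for all $s$. We use the following facts.

**(P1)** The probability of hitting a set, as a function of the starting site, is superharmonic. A superharmonic $h$ is a supermartingale along the chain. In particular, $\gamma_s$ hits $\{h>\theta\}$ with probability at most $h(s)/\theta$.

**(P2)** Let $0\le F\le1$ and $\hat F(y)=\sup E[F(y')]$, where $y'$ is the position of the chain from $y$ at a bounded stopping time. Then $\hat F$ is superharmonic and $F\le\hat F\le1$. See [13].

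**(P3)** For a finite sequence of bounded martingale differences $d_s$,
$$E\exp\Big(\sum_sd_s-\tfrac12\sum_s\big(d_s^2+E_{s-1}[d_s^2]\big)\Big)\le1 .$$
This follows from $e^{x-x^2/2}\le1+x+x^2/2$. See [14].

## III. THE CRITICAL DECAY RATE

### A. Assumptions

We consider the following assumptions on the coefficients.

**(A1)** There is a bounded sequence $w_t\ge1$ such that $\sum_{t>s}w_ta_{t,s}\le w_s$ for all $s$.

**(A2)** For each $s$, $G_{t,s}\to0$ as $t\to\infty$.

**(A3)** There is an $\varepsilon>0$ such that, for each $s$, $G_{t,s}=O(\exp(-\varepsilon\sqrt{\log t}))$. The implied constant may depend on $s$.

Under (A1), multiply $X_t,Y_{t-1},Z_{t-1}$ by $w_t$ and replace $a_{t,s}$ by $w_ta_{t,s}/w_s$. This gives (3) and changes $G_{t,s}$ by a bounded factor. So we assume (3) whenever (A1) holds.

Define $\Delta_t=X_t-\sum_{s<t}a_{t,s}X_s$ and $U_t=\sum_{s\le t}\Delta_s$. Then
$$X_t=\sum_{s\le t}G_{t,s}\Delta_s,\qquad U_t=\sum_{s\le t}X_s\Big(1-\sum_{s<u\le t}a_{u,s}\Big)\ge X_t .\tag{4}$$
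Since $E_{t-1}[U_t]\le U_{t-1}+Y_{t-1}-Z_{t-1}$, Theorem 1 gives
$$\sup_tU_t<\infty\quad\text{and}\quad\sum_tZ_t<\infty\qquad\text{a.s. on }\Omega_0.\tag{5}$$

The next elementary observation explains the first two assumptions.

**Proposition 1** *Assumptions (A1) and (A2) hold if and only if every deterministic solution with $\sum_tY_t<\infty$ has $X_t\to0$ and $\sum_tZ_t<\infty$.*

PROOF Assume (A1) and (A2). By (4), $X_t\le G_{t,0}X_0+\sum_{1\le s\le t}G_{t,s}Y_{s-1}$, which tends to zero by dominated convergence. Summability of $Z_t$ is in (5).

Conversely, impulse responses are solutions, so (A2) holds. For $s\le T$, define backwards
$$w^T_s=\max\Big\{1,\sum_{s<t\le T}a_{t,s}w_t^T\Big\}.$$
These numbers increase with $T$. If they are bounded in $(s,T)$, their limits satisfy (A1).

Otherwise, for each $k\ge1$ choose $s,T$ with $w_s^T\ge4^k$, and run (1) with equality from a unit impulse at $s$. At each $t\le T$ with $w_t^T=1$, choose $Z_{t-1}$ so that $X_t=0$. At other times take $Z_{t-1}=0$. Backward induction shows that $\sum_tZ_t=w_s^T$. Add these solutions with weights $2^{-k}$. The sum is finite at each time and has $\sum_tY_t\le1$ and $\sum_tZ_t=\infty$, a contradiction. ■

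### B. Failure of convergence at every slower rate

**Theorem 2** *Let $r_t\in(0,1]$ be non-increasing and suppose that (2) fails. There are coefficients satisfying (A1) and (A2), with $G_{t,s}=O(r_t)$ for each $s$, and a process satisfying (1) with equality, $X_0=1$ and $Y=Z=0$, such that*

1. *$E[\sup_tX_t^2]<\infty$ and $E[X_t^2]\to0$;*
2. *$\liminf_tX_t=0<\limsup_tX_t$ almost surely.*

PROOF *Step 1: Rounds.* Divide time into consecutive intervals called *rounds*, and divide each round into intervals called *registers*. The initial round is $\{0\}$. The *content* of a register is the sum of $X_t$ over its times.

Each later round is specified by a column-stochastic matrix $B$ that moves content between registers. If $t$ lies in register $i$ of this round, which has $W_i$ times, and $s$ lies in register $j$ of the previous round, set $a_{t,s}=B_{ij}/W_i$. All other coefficients are zero. Then (3) holds with equality, so (A1) holds.

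*Step 2: Blocks.* A *block* has integer parameters $n,W\ge1$ and a parameter $\beta\in(0,1/2]$. Its rounds have registers $R_0,\dots,R_n$, each with $W$ times unless stated otherwise. The first round moves all content to $R_0$. The remaining rounds are generated by calling the following procedure on the empty word.

For a binary word $v$ of length $i-1<n$, $\mathrm{Visit}(v)$ consists of:

1. a *split* round, which moves a fraction $\beta$ of $R_0$ to $R_i$;
2. $\mathrm{Visit}(v0)$;
3. a *merge* round, which moves all of $R_i$ to $R_0$;
4. $\mathrm{Visit}(v1)$.

Content that is not moved stays in its register. If $v$ has length $n$ and at least $n/2$ zeros, $\mathrm{Visit}(v)$ is one *exposure* round, in which nothing is moved and $R_0$ consists of a single time. For other words of length $n$, it is empty. The block has at most $3\cdot2^n$ rounds, so its length is at most $3(n+1)2^nW$.

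Without noise, a call $\mathrm{Visit}(v)$ entered with $R_{|v|+1},\dots,R_n$ empty restores all contents on exit. If a unit of mass enters the block, then $R_0$ contains $(1-\beta)^z$ on entry to $\mathrm{Visit}(v)$, where $z$ is the number of zeros in $v$. Hence, for $s$ before the block and $t$ in it,
$$G_{t,s}\le\max\{1/W,\ e^{-\beta n/2}\}.\tag{6}$$

*Step 3: A fair bet.* Suppose a split round would give content $q$ to $R_i$, that is, $q/W$ to each of its times. We may instead proceed as follows. Until a win occurs, at the $l$-th time of $R_i$ we declare a win with probability $1/(W+l)$, using fresh randomness. We set $X_t=q(W+l)/W$ on a win and $X_t=0$ otherwise. After a win, the remaining times of $R_i$ get $q/W$.

Every conditional mean is $q/W$, as (1) requires. The content of $R_i$ is $2q$ if there is a win and $0$ otherwise. The probability of no win is
$$\prod_{l=1}^W\frac{W+l-1}{W+l}=\frac12 .$$

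*Step 4: The process.* We place $n$ bets in the block. Let $\sigma_i=1$ if the $i$-th bet is won, and $\sigma_i=0$ otherwise. The $i$-th bet is placed in the split round of $\mathrm{Visit}(\sigma_1\cdots\sigma_{i-1})$. At all other times, $X_t=\sum_sa_{t,s}X_s$. We use the natural filtration. The $\sigma_i$ are independent fair bits, also across blocks.

Let $v=\sigma_1\cdots\sigma_{i-1}$. Suppose that on entry to $\mathrm{Visit}(v)$, the register $R_0$ contains $M$ and all others are empty.

- If $\sigma_i=0$, then $\mathrm{Visit}(v0)$ is entered with $(1-\beta)M$ in $R_0$.
- If $\sigma_i=1$, then $\mathrm{Visit}(v0)$ runs without noise, and $\mathrm{Visit}(v1)$ is entered with $(1+\beta)M$ in $R_0$.

In both cases the other registers are empty. By induction, the entire content is in $R_0$ on entry to $\mathrm{Visit}(\sigma_1\cdots\sigma_n)$.

Now concatenate blocks with parameters $(n_k,\beta_k,W_k)$, $k\ge1$. Let $M_k$ be the total content after block $k$. Then $M_0=1$ and
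$$M_k=M_{k-1}\prod_{i=1}^{n_k}\big(1+\beta_k(2\sigma_{k,i}-1)\big).$$
Suppose that
$$\sum_kn_k\beta_k^2<\infty,\qquad n_k\beta_k\to\infty,\qquad W_k\to\infty .\tag{7}$$
By the first condition, $M_k$ is bounded in $L^2$ and $\log M_k$ converges almost surely. Thus $M_k\to M_\infty>0$.

Independently for each $k$, the word of block $k$ has at least $n_k/2$ zeros with probability at least $1/2$. In that case $X_t=M_k$ at a time of the corresponding exposure round. Therefore $\limsup_tX_t\ge M_\infty>0$ almost surely.

By (6) and (7), (A2) holds and $E[X_t]=G_{t,0}\to0$. Fatou's lemma gives $\liminf_tX_t=0$. The process $U_t\ge X_t$ is a martingale that equals $M_k$ at the end of block $k$. Doob's inequality gives $E[\sup_tX_t^2]<\infty$, and dominated convergence gives $E[X_t^2]\to0$.

*Step 5: The rate.* Suppose that $k-1$ blocks have been chosen. Since (2) fails, there are arbitrarily large $T$ with
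$$L:=\max\{k,\log(1/r_T)\}\le2^{-k}\sqrt{\log T}.$$
Take $n_k=\lceil\log T\rceil$, $\beta_k=2L/n_k$ and $W_k=\lceil e^L\rceil$. The length of the block is at most $T^{\log2+o(1)}$. So, for large $T$, the block ends before time $T$ and $\beta_k\le1/2$.

We have $n_k\beta_k^2\le4^{1-k}$, $n_k\beta_k\ge2k$ and $W_k\ge e^k$, which gives (7). For $s$ before this block and $t$ in it, (6) gives $G_{t,s}\le e^{-L}\le r_T\le r_t$. ■

### C. Convergence at the critical rate

**Theorem 3** *Suppose (A1) and (A3) hold. For every solution of (1), almost surely on $\Omega_0$,*

1. *$\lim_{t\to\infty}X_t=0$;*
2. *$\sum_tZ_t<\infty$.*

We will bound $X_u$ by a sum of the $\Delta_s$, weighted by a superharmonic function. We choose this function as a combination of two positive semidefinite kernels, plus an error of order $1/\sqrt{\log u}$. Doob's inequality controls the kernels, and the error is just small enough for a union bound.

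Choose $C_s\ge1$ with $G_{t,s}\le C_s\exp(-\varepsilon\sqrt{\log t})$ for all $t\ge\max\{s,1\}$. Let $\nu$ be the probability measure with $\nu(s)$ proportional to $2^{-s}/C_s$. The *capacity* $c(A)$ of a set of sites is the probability that a path started from $\nu$ hits $A$. It is monotone, subadditive and continuous from below, and
$$c(\{t\})\le C\exp(-\varepsilon\sqrt{\log t}),\qquad t\ge1.\tag{8}$$

Let $\gamma_x,\gamma_y'$ be independent paths from $x$ and $y$. Let $m$ be their smallest common site, with $m=\infty$ if there is none. For integers $j\ge0$, define
$$K_j(x,y)=E\Big[\exp\big(-2^jc((\gamma_x\cup\gamma'_y)\cap[0,m])\big);\ m<\infty\Big].$$
Here $E[V;A]$ means $E[V\mathbf 1_A]$. For a measure $\mu$, we write $\mu(h)=\sum_x\mu(x)h(x)$.

**Lemma 1** *The kernels $K_j$ have the following properties.*

1. *$K_j$ is positive semidefinite, $0\le K_{j+1}\le K_j\le1$, and $K_j(x,x)=\exp(-2^jc(\{x\}))$.*
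2. *For each $x$, there is a superharmonic $h\ge K_j(x,\cdot)$ with $\nu(h)\le2^{-j}$.*

*Stop the two independent paths, each at a bounded stopping time of its own, at positions $x',y'$. Let $\alpha,\alpha'$ be the capacities of the sets that they visit strictly before stopping. Then*

3. *$K_j(x,y)\ge E[e^{-2^j(\alpha+\alpha')}K_j(x',y')]$;*
4. *$E[K_j(x',y');\ 2^j\alpha'>1/\theta]\le\theta$ for every $\theta>0$, and likewise with $\alpha$ in place of $\alpha'$.*

PROOF 1) Give each site an independent successor according to the chain. This defines a random forest on the sites. Up to their first common site, two paths in this forest have the law of independent paths.

Independently, delete all sites visited by a Poisson$(2^j)$ number of independent paths started from $\nu$. A set $A$ is untouched with probability $e^{-2^jc(A)}$. Thus $K_j(x,y)$ is the probability that $x$ and $y$ both survive and lie in the same component of the remaining forest. For each realization, the indicator of this event is a positive semidefinite kernel. Hence so is its mean. The other claims are immediate.

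2) Let $\eta$ be an independent exponential variable with mean $2^{-j}$, and put
$$A=\{z\in\gamma_x:c(\gamma_x\cap[0,z])\le\eta\}.$$
This is an initial segment of $\gamma_x$, and $c(A)\le\eta$. Define
$$h(y)=P(\gamma_y'\cap A\ne\emptyset)=E\big[e^{-2^jc(\gamma_x\cap[0,m])};\ m<\infty\big].$$
Then $h\ge K_j(x,\cdot)$, $h$ is superharmonic by (P1), and $\nu(h)=E[c(A)]\le2^{-j}$.

3) If the continuations from $x'$ and $y'$ first meet at $m'$, then $m\le m'$. So the set in the definition of $K_j(x,y)$ is covered by the two initial parts and by the continuations up to $m'$. Subadditivity of $c$ and the strong Markov property give the claim.

4) Condition on $x'$ and take $h\ge K_j(x',\cdot)$ from part 2. By (P1), $c(\{h>\theta\})\le2^{-j}/\theta$. If $2^j\alpha'>1/\theta$, the second path must therefore visit $\{h\le\theta\}$ before it stops. Apply optional stopping to $h$ from the first such visit. ■

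The functions $K_j(x,\cdot)$ need not be superharmonic. The next lemma shows that a concave transformation, followed by averaging over $L$ values of $j$, reduces the defect to $O(1/L)$. Put $\psi(p)=2p-p^2$.

**Lemma 2** *There is an absolute constant $C_0$ with the following property. For every site $x$ and integer $L\ge1$, the function*
$$F(y)=\frac1L\sum_{j=L+1}^{2L}\psi(K_j(x,y))$$
*satisfies $\hat F\le F+C_0/L$.*

PROOF Stop the path from $y$ at a bounded stopping time, with $y'$ and $\alpha'$ as in Lemma 1. Stop the path from $x$ at once, so that $x'=x$ and $\alpha=0$. Let $J=\{L+1,\dots,2L\}$ and
$$k_j=K_j(x,y'),\qquad\ell_j=e^{-2^j\alpha'}k_j,\qquad\mathcal V=\sum_{j\in J}\operatorname{Var}(\ell_j).$$
The function $\psi$ is increasing and 2-Lipschitz on $[0,1]$. By part 3 of Lemma 1,
$$\psi(K_j(x,y))\ge\psi(E[\ell_j])=E[\psi(\ell_j)]+\operatorname{Var}(\ell_j).$$
Therefore
$$L\big(E[F(y')]-F(y)\big)\le2\sum_{j\in J}E[k_j-\ell_j]-\mathcal V.\tag{9}$$

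Let $I=\sup\{i\ge0:2^i\alpha'\le1\}$. Since $k_j-\ell_j\le2^j\alpha'$, the terms with $j\le I$ contribute at most 2 to the sum in (9). For the terms with $j=I+d$, $d\ge1$, we use $k_j-\ell_j\le k_j$. Define
$$\theta_d=2^{1-d},\qquad p_{i,d}=E[k_{i+d};\ I=i],\qquad g_d=\sum_{i\in J}p_{i,d}.$$
On $\{I=i\}$ we have $2^{i+d}\alpha'>1/\theta_d$. So part 4 of Lemma 1 gives $p_{i,d}\le\theta_d$. At most $d$ indices $i\notin J$ have $i+d\in J$. Hence
$$\sum_{j\in J}E[k_j-\ell_j]\le2+\sum_{d\ge1}(d\theta_d+g_d).\tag{10}$$

We claim that
$$g_d\le24d\theta_d+(5400\,\theta_d\mathcal V)^{1/4}.\tag{11}$$
Fix $d$, drop it from the subscripts, and assume $g\ge24d\theta$. The partial sums $S_j=\sum_{L<i<j}p_i$, for $L<j\le2L+1$, increase from $0$ to $g$ in steps of at most $\theta$. So at least $g/(3\theta)-1\ge g/(6\theta)$ indices $j\in J$ have $S_j\in[g/3,2g/3]$.

Fix such a $j$. On $\{I=i\}$ with $i\ge j$, we have $\ell_j\ge e^{-1}k_{i+d}$. Thus
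$$E[\ell_j]\ge e^{-1}(g-S_j)\ge g/9 .$$
On $\{I\le j-d\}$, we have $\ell_j\le e^{-1/\theta}\le\theta\le g/24$. Since $P(I=i)\ge p_i$, this event has probability at least $S_j-d\theta\ge g/4$. It follows that
$$\operatorname{Var}(\ell_j)\ge\frac g4\Big(\frac g9-\frac g{24}\Big)^2\ge\frac{g^3}{900}.$$
Summing over these $j$ gives $\mathcal V\ge g^4/(5400\theta)$, which proves (11).

By (10) and (11), the right side of (9) is at most $C(1+\mathcal V^{1/4})-\mathcal V$ for an absolute constant $C$. This is bounded above on $\mathcal V\ge0$. Taking the supremum over stopping times finishes the proof. ■

We next localize the process. For an integer $N\ge1$, let $\tau$ be the first $t$ with $U_t>N$ or $\sum_{s\le t}Y_s>N$. By (5), the events $\{\tau=\infty\}$, as $N$ varies, cover $\Omega_0$ up to a null set. The triple
$$\big(X_t\mathbf 1_{\{t<\tau\}}/N,\ Y_t\mathbf 1_{\{t<\tau\}}/N,\ 0\big)$$
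is again a solution, and by (4) its process $U$ is bounded by 1. So it suffices to treat solutions with
$$0\le U_t\le1,\qquad\sum_tY_t\le1.\tag{12}$$

Write $\Delta_t=\xi_t+\zeta_t$, where $\zeta_0=X_0$ and $\zeta_t=E_{t-1}[\Delta_t]$ for $t\ge1$. The $\xi_t$ are bounded martingale differences. For $t\ge1$ we have $\zeta_t\le Y_{t-1}$, while $\sum_{s\le t}E[\zeta_s]=E[U_t]\ge0$. Also,
$$E[\xi_t^2]\le E[\Delta_t^2]=E[U_t^2-U_{t-1}^2-2U_{t-1}\zeta_t].$$
These facts give
$$\sum_tE|\zeta_t|<\infty,\qquad\sum_tE[\xi_t^2]<\infty.\tag{13}$$

Define a measure on the sites $t>T$ by $\mu_T(t)=\sum_{s\le T}a_{t,s}X_s$. Its total mass is at most $U_T\le1$. For a finite signed measure $\mu$, put
$$\|\mu\|_j^2=\sum_{x,y}\mu(x)\mu(y)K_j(x,y).$$
This is a Hilbert seminorm, bounded by $\sum_x|\mu(x)|$.

**Lemma 3** *Assume (12). Let $L_i=2^i$ and let $T_0<T_1<\cdots$ be deterministic times. Then $\mathcal E_i:=\|\mu_{T_i}\|_{L_i}^2\to0$ almost surely.*

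PROOF Let $\pi_{s,T}$ be the sub-probability law of the first site of $\gamma_s$ that exceeds $T$. Write $\mu\pi_T=\sum_s\mu(s)\pi_{s,T}$. By (4), $\mu_T=\sum_{s\le T}\Delta_s\pi_{s,T}$. Hence, for $T<T'$,
$$\mu_{T'}=\Big(\mu_T\pi_{T'}+\sum_{T<s\le T'}\xi_s\pi_{s,T'}\Big)+\sum_{T<s\le T'}\zeta_s\pi_{s,T'}=:p+q .$$
Since $\|p+q\|_j\le1$, we have $\|p+q\|_j^2\le\|p\|_j^2+2\|q\|_j$. By orthogonality of martingale differences,
$$E_T\|\mu_{T'}\|_j^2\le\|\mu_T\pi_{T'}\|_j^2+\sum_{T<s\le T'}E_T[\xi_s^2+2|\zeta_s|]\,\|\pi_{s,T'}\|_j.\tag{14}$$
This also holds for $T=-1$, with $\mu_{-1}=0$ and $E_{-1}=E$.

Take any $x$, and let $h$ be as in part 2 of Lemma 1. Then
$$\pi_{s,T}(K_j(x,\cdot))\le h(s)\le2^{-j}/\nu(s).$$
So $\|\pi_{s,T}\|_j^2\le\min\{1,2^{-j}/\nu(s)\}$. Using (14) with $T=-1$, (13) and dominated convergence, we get $E[\mathcal E_i]\to0$.

Next, stop both paths in Lemma 1 when they first exceed $T'$, and put $\theta=2^{-L/2}$. By part 4 with $j=2L$, the event $\{2^L\max(\alpha,\alpha')>\theta\}$ contributes at most $2\theta$ to $E[K_{2L}(x',y')]$. Off this event, $e^{-2^L(\alpha+\alpha')}\ge1-2\theta$. Since $K_{2L}\le K_L$, part 3 gives
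$$E[K_{2L}(x',y')]\le K_L(x,y)+4\theta .$$
The measure $\mu_T$ is non-negative with mass at most 1. Therefore $\|\mu_T\pi_{T'}\|_{2L}^2\le\|\mu_T\|_L^2+4\theta$, and (14) yields
$$E_{T_i}[\mathcal E_{i+1}]\le\mathcal E_i+4\cdot2^{-L_i/2}+\sum_{T_i<s\le T_{i+1}}E_{T_i}[\xi_s^2+2|\zeta_s|].$$
By (13) and Theorem 1, $\mathcal E_i$ converges almost surely. Its limit is zero by Fatou's lemma. ■

PROOF OF THEOREM 3 The second claim is in (5). For the first, assume (12). Let $L_i=2^i$ and $T_i=b^{4^i}$. By (8), we can choose the integer $b\ge2$ so that
$$c(\{u\})\le2^{-2L_i}\quad\text{for all }i\ge0\text{ and }u>T_i .$$
For $u$ in $\mathcal I_i=\{T_i+1,\dots,T_{i+1}\}$, let $F_u$ be the function of Lemma 2 with $x=u$ and $L=L_i$. Put $\rho_u=\hat F_u-F_u$. Then
$$\hat F_u(u)\ge e^{-1},\qquad0\le\rho_u\le C_0/L_i .$$

For a bounded superharmonic $h$ and $T<u$, non-negativity of $X$ gives
$$\sum_{T<s\le u}\Delta_sh(s)\ge\sum_{T<s\le u}X_s\Big(h(s)-\sum_{s<t\le u}a_{t,s}h(t)\Big)-\mu_T(h)\ge X_uh(u)-\mu_T(h).$$
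Taking $h=\hat F_u$ and $T=T_i$, we obtain
$$e^{-1}X_u\le\mu_{T_i}(\hat F_u)+\sum_{s>T_i}|\zeta_s|+\sum_{T_i<s\le u}\xi_sF_u(s)+\sum_{T_i<s\le u}\xi_s\rho_u(s).\tag{15}$$
We bound the four terms uniformly over $u\in\mathcal I_i$, as $i\to\infty$.

*First and second terms.* We have $F_u\le2K_{L_i}(u,\cdot)$. By the Cauchy–Schwarz inequality, the first term is at most $2\sqrt{\mathcal E_i}+C_0/L_i$. This tends to zero by Lemma 3. The second term tends to zero by (13).

*Third term.* Write $F_u(s)=2K'(u,s)-K''(u,s)$, where $K'$ and $K''$ are the averages of $K_j$ and of its entrywise square over $L_i<j\le2L_i$. Both kernels are positive semidefinite, the second by the Schur product theorem. So each has the form $\langle v_u,v_s\rangle$, with deterministic vectors of norm at most 1 in a Hilbert space. By Doob's inequality,
$$E\max_{u\in\mathcal I_i}\Big|\sum_{T_i<s\le u}\xi_s\langle v_u,v_s\rangle\Big|^2\le E\max_{u\in\mathcal I_i}\Big\|\sum_{T_i<s\le u}\xi_sv_s\Big\|^2\le4\sum_{s\in\mathcal I_i}E[\xi_s^2].$$
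The right side is summable in $i$ by (13). So the third term tends to zero almost surely.

*Fourth term.* Let $Q_i=\sum_{s\in\mathcal I_i}(\xi_s^2+E_{s-1}[\xi_s^2])$. By (13), $Q_i\to0$ almost surely. Fix an integer $\Lambda\ge1$, put $\lambda=\Lambda L_i^2$, and apply (P3) with $d_s=\lambda\xi_s\rho_u(s)$. Outside an event of probability at most $T_{i+1}^{-2}$,
$$\sum_{T_i<s\le u}\xi_s\rho_u(s)\le\frac{\lambda C_0^2Q_i}{2L_i^2}+\frac{2\log T_{i+1}}{\lambda}=\frac{\Lambda C_0^2Q_i}2+\frac{8\log b}{\Lambda}.$$
There are at most $T_{i+1}$ values of $u$ in $\mathcal I_i$, and $\sum_iT_{i+1}^{-1}<\infty$. By the Borel–Cantelli lemma, this bound holds almost surely for all large $u$.

Substituting in (15) gives $\limsup_uX_u\le8e(\log b)/\Lambda$ almost surely. Let $\Lambda\to\infty$. ■

**Remark 1** Condition (2) says that $r_t=O(\exp(-\varepsilon\sqrt{\log t}))$ for some $\varepsilon>0$. So Theorems 2 and 3 together cover every non-increasing rate. For example, under (A1), the rate $\exp(-(\log t)^\kappa)$ with $\kappa>0$ guarantees almost sure convergence on $\Omega_0$ exactly when $\kappa\ge1/2$.

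## IV. SOME APPLICATIONS

### A. Autoregressive almost supermartingales of growing order

Let $D_t\ge1$ be non-decreasing integers. Say that (1) has *order at most $D_t$* if $a_{t,s}=0$ whenever $t-s>D_t$. The order is fixed in [6]. If only (A1) and (A2) are assumed, no growth of the order can be allowed.

**Proposition 2** *The following are equivalent.*

1. *The sequence $D_t$ is bounded.*
2. *For all coefficients of order at most $D_t$ that satisfy (A1) and (A2), every solution has $X_t\to0$ almost surely on $\Omega_0$.*

PROOF Suppose $D_t\le D$, and assume (12). By (4), (13) and (A2),
$$E[X_t]\le\sum_{s\le t}G_{t,s}E|\zeta_s|\to0 .$$
Let $V_t=X_t+\sum_{u>t}\mu_{t-1}(u)$. By (1) and (3), $E_t[V_{t+1}]\le V_t+Y_t$, so $V_t$ converges almost surely. For $t\ge D$ we have $X_t\le V_t\le X_{t-D}+\dots+X_t$. Hence the limit of $V_t$ is zero, and $X_t\to0$.

Now suppose $D_t\to\infty$. Use Steps 1–4 of the proof of Theorem 2 with $n_k=k^6$, $\beta_k=k^{-4}/2$ and $W_k=k$. These satisfy (7).

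Before block $k$, insert noiseless rounds that copy the previous round's registers and contents, until $D_t\ge2(n_k+1)W_k$. Coefficients only connect consecutive rounds, so the order is at most $D_t$. In the rounds inserted after block $k$, we have $G_{t,s}\le1/W_k$ for every $s$ before that block. So (A1) and (A2) still hold, while $\limsup_tX_t>0$ almost surely. ■

### B. Vector almost supermartingales of growing dimension

Let $X_t\in\mathbb R_+^{p_t}$ and $Y_t\in\mathbb R_+^{p_{t+1}}$ be adapted, with
$$E_t[X_{t+1}]\le A_tX_t+Y_t .$$
Here the $A_t$ are deterministic non-negative matrices with column sums at most 1. This describes mass moving through a growing network under noise. The total mass may have a positive limit, and we ask whether it can repeatedly concentrate at one node. Let $N_t=p_0+\dots+p_t$.

**Proposition 3** *Suppose the components of $X_{t+1}$ are conditionally independent given $\mathcal F_t$. Suppose there is an $\varepsilon>0$ such that, for each $s$, the largest entry of $A_{t-1}\cdots A_s$ is $O(\exp(-\varepsilon\sqrt{\log N_t}))$. Then $\|X_t\|_\infty\to0$ almost surely on $\{\sum_t\|Y_t\|_1<\infty\}$.*

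PROOF List the components of $X_0,X_1,\dots$ as one scalar sequence, treating those of $X_0$ as inputs. Starting from $\mathcal F_t$, reveal the components of $X_{t+1}$ one at a time, and reveal all of $\mathcal F_{t+1}$ with the last one. By conditional independence, the scalar sequence satisfies (1), with coefficients satisfying (3).

Its impulse responses are given by the entries of the matrix products. The components of $X_t$ have indices below $N_t$, so (A3) holds. Apply Theorem 3. ■

Conditional independence cannot simply be omitted. Take $p_t=t+1$, let all entries of $A_t$ equal $1/p_{t+1}$, and let the $X_t$ be independent, uniformly chosen coordinate vectors. All other assumptions hold, but $\|X_t\|_\infty=1$ for every $t$.

## V. CONCLUSION

We studied autoregressive almost supermartingales with deterministic non-negative coefficients, for which the Robbins–Siegmund conclusions hold with limit zero for all deterministic solutions. With bounded memory, these conclusions carry over to random solutions. With unbounded memory they need not, and $\exp(-\varepsilon\sqrt{\log t})$ is the exact monotone decay rate of the impulse responses that restores them. We have not treated random coefficients or impulse responses with non-zero limits.
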